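# Trust Regions Whose Marginal Functions Have Monotone Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic function is minimized over the dilate $\Delta K$ of a convex body $K$ with the origin in its interior, and the optimal value is regarded as a function of $\Delta$. For a Euclidean ball, this marginal function is known to have a concave derivative. We determine all the bodies with this property, assuming neither symmetry nor smoothness. If indefinite quadratics are admitted, differentiability alone forces $K$ to be an ellipsoid centered at the origin. For convex quadratics the class is larger: the derivative is always concave if and only if the gauge of $K$ has a locally Lipschitz Hessian away from the origin and Cartan torsion at most 3. This class is closed under polarity, and its members lie within Banach–Mazur distance 100 of an ellipsoid in every dimension. An application to the separation of two Gaussian populations is included.

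**Keywords.** Marginal or value function, trust regions, gauges, self-concordance, Cartan torsion

**AMS subject classifications.** 90C20, 90C31, 52A21, 53B40

## 1 Introduction

Let $K\subset\mathbb R^n$, $n\ge2$, be a compact convex set with the origin in its interior, and let $N(s)=\min\{\Delta\ge0: s\in\Delta K\}$ be its gauge. We study the problem

$$\begin{array}{ll}\text{minimize}& q(s)\equiv g^\top s+\frac12 s^\top Hs\\ \text{subject to}& N(s)\le\Delta,\end{array}\tag{1.1}$$

where $g\in\mathbb R^n$ and $H$ is symmetric. Its optimal value $v(\Delta)$, for $\Delta>0$, is the marginal function.

Andrews and Vicente [1] analyzed $v$ for ellipsoids centered at the origin. They proved that $v$ is continuously differentiable and, on the way to locating its inflection point, that $v''$ is non-increasing. Thus $v'$ is concave, and we say that $v$ has *monotone curvature*. Later work treats least squares and other convex objectives under general gauge constraints, and establishes convexity of $v$ and formulae for its first derivative; see van den Berg and Friedlander [12] and Aravkin, Burke, and Friedlander [2]. Barzilai, Shamir, and Zamani [4] study a related question, the convexity of the objective values along gradient descent. We know of no result on monotone curvature for other trust regions.

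We ask which trust regions give monotone curvature for every quadratic. If $H$ may be indefinite, only centered ellipsoids do, and we find the largest relative jump of $v'$ for every $K$. The main result concerns positive semi-definite $H$. In that case monotone curvature is equivalent to local $C^{2,1}$ regularity of $N$ away from the origin, together with the inequality

$$|D^3N(x)[\eta]|\le 6\,\big(D^2N(x)[\eta]\big)^{3/2}\tag{1.2}$$

for almost every boundary point $x$ and all directions $\eta$ tangent to $K$ at $x$. Here $D^kN(x)[\eta]$ is the $k$-th derivative of $t\mapsto N(x+t\eta)$ at $t=0$.

Inequality (1.2) has the form of the self-concordance condition of Nesterov and Nemirovskii [8]; see Hildebrand [7] for a projective version for barriers. In Finsler geometry [3], it says that the Cartan torsion $\frac14D^3(N^2)$ has norm at most 3 in the metric $\frac12D^2(N^2)$. The $\ell_p$ balls with $p\neq2$ violate the criterion, while many bodies other than ellipsoids satisfy it.

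Section 2 collects the sensitivity results that we need and derives an identity relating two radii. Sections 3 and 4 deal with smoothness and curvature, respectively. Section 5 describes the shape of the admissible regions, and Section 6 gives the statistical application.

## 2 Sensitivity for a general trust region

Let $K^\circ$ be the polar of $K$, with gauge $N_*(p)=\max_{u\in K}p^\top u$. We call $(u,a)$ a *contact pair* if $u\in K$, $a\in K^\circ$, and $a^\top u=1$. Equivalently, $N(u)=1$ and $a\in\partial N(u)$. Two contact pairs $(u_0,a_0)$ and $(u_1,a_1)$ have the *gaps*

$$\alpha=1-a_0^\top u_1\ge0,\qquad \beta=1-a_1^\top u_0\ge0 .$$

Exchanging the two pairs exchanges $\alpha$ and $\beta$.

For a solution $s$ of (1.1), put $p=-\nabla q(s)$ and call $\mu=N_*(p)$ its multiplier. First-order optimality says that $s$ maximizes a linear function with gradient $p$ over $\Delta K$, that is,

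$$N(s)\le\Delta,\qquad p^\top s=\mu\Delta .\tag{2.1}$$

If $\mu>0$, then $(s/\Delta,p/\mu)$ is a contact pair. When $H$ is positive semi-definite, (2.1) is also sufficient for optimality.

**Proposition 2.1** *The one-sided derivatives of $v$ are $v'_-(\Delta)=-\min\mu$ and $v'_+(\Delta)=-\max\mu$, the extrema being taken over the solutions of (1.1). If $H$ is positive semi-definite, then $v$ is convex and continuously differentiable.*

The first assertion is Danskin's formula [6] applied to $v(\Delta)=\min_{u\in K}q(\Delta u)$. For the second, the problem is jointly convex in $(s,\Delta)$, and two solutions at the same radius differ by a null vector of $H$, so they have the same $p$.

**Proposition 2.2** *A $C^1$ function $f$ on an interval has a concave derivative if and only if*

$$2\big(f(y)-f(x)\big)\ge(y-x)\big(f'(x)+f'(y)\big)\quad\text{for all }x<y .$$

This is the trapezoid half of the Hermite–Hadamard inequality and its classical converse. For the converse, suppose that $f'$ lies below one of its chords at some point. The inequality then fails on the maximal interval around that point where $f'$ stays below the chord.

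Now let $s_0$ and $s_1$ solve (1.1) for radii $\Delta_0$ and $\Delta_1$. Since $q$ is quadratic, $2(q(s_1)-q(s_0))=-(p_0+p_1)^\top(s_1-s_0)$. Using (2.1), we obtain

$$2\big(v(\Delta_1)-v(\Delta_0)\big)+(\Delta_1-\Delta_0)(\mu_0+\mu_1)=A-B,\tag{2.2}$$

where

$$A=\mu_0\Delta_1-p_0^\top s_1\ge0,\qquad B=\mu_1\Delta_0-p_1^\top s_0\ge0 .$$

If both multipliers are positive, then $A=\mu_0\Delta_1\alpha$ and $B=\mu_1\Delta_0\beta$.

We shall often restrict $N$ to a line that misses the origin, writing $\phi(t)=N(x+t\xi)$ with $x$ and $\xi$ linearly independent. The function $\phi$ is convex and positive, and it tends to $+\infty$ at both ends. Every slope $k_i\in\partial\phi(t_i)$ equals $a_i^\top\xi$ for a contact pair $(u_i,a_i)$ with $u_i=(x+t_i\xi)/\phi(t_i)$. The gaps of two such pairs satisfy

$$\begin{aligned}\phi(t_1)\,\alpha&=\phi(t_1)-\phi(t_0)-k_0(t_1-t_0),\\ \phi(t_0)\,\beta&=\phi(t_0)-\phi(t_1)+k_1(t_1-t_0).\end{aligned}\tag{2.3}$$

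## 3 Smoothness for arbitrary quadratics

Let $\sigma(K)$ be the least $\sigma$ such that $\beta\le\sigma\alpha$ for any two contact pairs, with $\sigma(K)=+\infty$ if there is none. Its reciprocal is an analogue of the symmetry coefficient of a Bregman distance [5], [9]. We show that $\sigma(K)$ measures the worst jump of $v'$.

**Producing a jump.** Given two contact pairs, take

$$q(s)=(1-a_0^\top s)(1-a_1^\top s)-1 .$$

Then $q\ge-1$ on $K$, with equality at $u_0$ and $u_1$. The multipliers at these solutions are $\beta$ and $\alpha$, respectively. By Proposition 2.1, $|v'_+(1)|\ge\beta$ and $|v'_-(1)|\le\alpha$.

**Bounding the jumps.** Assume that $\sigma(K)<+\infty$. We first check that $K$ is strictly convex. Otherwise there is a line on which $\phi\ge1$, with equality exactly on $[-1,0]$. In (2.3), take $t_0=-1$, $k_0=0$, and $t_1>0$. Since $k_1\ge(\phi(t_1)-1)/t_1$, we get $\alpha>0$ and $\beta/\alpha\ge\phi(t_1)/t_1$. This is unbounded as $t_1\downarrow0$, a contradiction.

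Let $s_0\ne s_1$ be solutions at the same radius, with $\mu_1>0$. Strict convexity gives $B>0$, and (2.2) gives $A=B$. Hence $\mu_0>0$ and $\mu_0\alpha=\mu_1\beta>0$, so that $\mu_1\le\sigma(K)\mu_0$. By Proposition 2.1, $|v'_+|\le\sigma(K)|v'_-|$.

**The case $\sigma(K)=1$.** Here $a_0^\top u_1=a_1^\top u_0$ for any two contact pairs. It is classical that such a symmetry characterizes inner products (see Tapia [11]), and the argument is short. Choose contact pairs $(u_j,a_j)$ whose points $u_j$ form a basis, and define $M$ by $Mu_j=a_j$. Then $M$ is symmetric. Any contact pair $(u,a)$ satisfies $a^\top u_j=a_j^\top u=(Mu)^\top u_j$ for all $j$, so $a=Mu$. Thus $u^\top Mu=1$ on the boundary of $K$.

Together with the result of [1] for ellipsoids, these three steps prove the following theorem.

**Theorem 3.1** *The number $\sigma(K)$ is the least constant such that $|v'_+(\Delta)|\le\sigma(K)|v'_-(\Delta)|$ for all $g$, $H$, and $\Delta>0$. No such constant exists if $\sigma(K)=+\infty$. The following are equivalent:*

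1. *$v$ is differentiable on $(0,+\infty)$ for all $g$ and $H$;*
2. *$v$ has monotone curvature for all $g$ and $H$;*
3. *$K$ is an ellipsoid centered at the origin.*

For example, two boundary points $u$ and $w$ of the $\ell_4$ ball have

$$\alpha=\tfrac14\sum_i(w_i-u_i)^2(3u_i^2+2u_iw_i+w_i^2),$$

and $\beta$ is obtained by exchanging $u$ and $w$. The largest ratio of corresponding terms is $2+\sqrt3$, as for the scalar function $t^4$ in [5]. The ratio $\beta/\alpha$ approaches this value for suitable $u$ and $w$ near the first coordinate vector, because the first term is then negligible. So $\sigma(K)=2+\sqrt3$ in every dimension $n\geq 2$.

## 4 Curvature for convex quadratics

We prove that the following conditions on $K$ are equivalent.

**(i)** The function $v'$ is concave on $(0,+\infty)$ for every $g$ and every positive semi-definite $H$.

**(ii)** The gaps of any two contact pairs satisfy

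$$\big|\sqrt{2\alpha}-\sqrt{2\beta}\big|\le2\sqrt{\alpha\beta}.\tag{4.1}$$

**(iii)** The gauge $N$ is $C^2$ on $\mathbb R^n\setminus\{0\}$, its Hessian is locally Lipschitz there, and for almost every $x$,

$$N(x)\big(D^3N(x)[\eta]\big)^2\le36\big(D^2N(x)[\eta]\big)^3\quad\text{whenever }\nabla N(x)^\top\eta=0 .\tag{4.2}$$

Inequality (4.2) is the homogeneous form of (1.2). For positive gaps, (4.1) reads $|(2\alpha)^{-1/2}-(2\beta)^{-1/2}|\le1$. It resembles the comparison between the local norms of a self-concordant function at two points [8].

### 4.1 The two-point condition

We use an auxiliary condition.

**(P)** For any two contact pairs and any numbers $0<\Delta_0<\Delta_1$ and $\mu_0,\mu_1>0$,

$$(\mu_0a_0-\mu_1a_1)^\top(\Delta_1u_1-\Delta_0u_0)\ge0\quad\Longrightarrow\quad\mu_0\Delta_1\alpha\ge\mu_1\Delta_0\beta .$$

With $r=\Delta_0/\Delta_1<1$ and $m=\mu_1/\mu_0$, the hypothesis of (P) is

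$$(1-r)(1-m)\ge\alpha+rm\beta,\tag{4.3}$$

and its conclusion is $\alpha\ge rm\beta$.

**(ii) implies (P).** Assume (4.3). Then $m\le1$. Put $\rho=\sqrt{rm}<1$, so that $(1-r)(1-m)\le(1-\rho)^2$. If $\alpha<\rho^2\beta$, then

$$\big(1-\sqrt{\alpha/\beta}\big)^2>(1-\rho)^2\ge\alpha+\rho^2\beta>2\alpha .$$

Taking square roots and multiplying by $\sqrt{2\beta}$ contradicts (4.1).

**(P) implies (i).** By Propositions 2.1 and 2.2 and the identity (2.2), it suffices to show that $A\ge B$ whenever $\Delta_0<\Delta_1$. If $\mu_1=0$, then $B=0$. Otherwise $\mu_0\ge\mu_1>0$, by convexity of $v$. The hypothesis of (P) then holds because

$$(p_0-p_1)^\top(s_1-s_0)=(s_1-s_0)^\top H(s_1-s_0)\ge0,$$

and its conclusion is $A\ge B$.

**(i) implies (ii).** Suppose that (4.1) fails, say with $\alpha<\beta$. Then $(1-\sqrt{\alpha/\beta})^2>2\alpha$. By continuity, some $\rho\in(\sqrt{\alpha/\beta},1)$ satisfies $(1-\rho)^2>\alpha+\rho^2\beta$. Put

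$$s_0=\rho u_0,\qquad s_1=u_1,\qquad d=s_1-s_0,\qquad y=a_0-\rho a_1 .$$

Then $y^\top d=(1-\rho)^2-\alpha-\rho^2\beta>0$. Choose the secant matrix $H=yy^\top/(y^\top d)$ and the vector $g=-a_0-Hs_0$.

Since $Hd=y$, we have $p_0=a_0$ and $p_1=\rho a_1$. By (2.1), $s_0$ and $s_1$ are solutions for the radii $\rho$ and $1$, with multipliers $1$ and $\rho$. Thus $A-B=\alpha-\rho^2\beta<0$, and $v'$ is not concave.

Adding the orthogonal projector onto $d^\perp$ to $H$ preserves $Hd=y$. The counterexample can therefore also be chosen with $H$ positive definite.

### 4.2 Restriction to lines

We first show that (ii) makes $N$ continuously differentiable away from the origin. Suppose that some $\phi$ has a corner at $t_1$. In (2.3), take $k_1=\phi'_+(t_1)$ and let $t_0\uparrow t_1$. Then $\alpha=o(t_1-t_0)$, while $\beta/(t_1-t_0)$ has a positive limit. The left side of (4.1) is of exact order $(t_1-t_0)^{1/2}$, and the right side is $o(t_1-t_0)$. This is impossible. Hence the convex function $N$ has two-sided directional derivatives at every $x\ne0$, and so it is $C^1$ there.

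For a gauge that is $C^1$ away from the origin, (P) is equivalent to the following condition.

**(L)** On every line that misses the origin, if $t_0<t_1$ and $\phi'(t_0)>0$, then

$$2(t_1-t_0)\le\big(\phi(t_1)-\phi(t_0)\big)\Big(\frac1{\phi'(t_0)}+\frac1{\phi'(t_1)}\Big).\tag{4.4}$$

By (2.3), inequality (4.4) can be written as

$$\phi(t_1)\alpha/\phi'(t_0)\ge\phi(t_0)\beta/\phi'(t_1).\tag{4.5}$$

This follows from (P) with $\Delta_i=\phi(t_i)$ and $\mu_i=1/\phi'(t_i)$, for which the hypothesis of (P) holds with equality.

Conversely, assume (L) and the hypothesis of (P). If $u_0=u_1$, both gaps vanish and there is nothing to prove. Since (4.3) forces $\alpha<1$, the point $u_1$ is not a negative multiple of $u_0$. We may thus take the line with $x=\Delta_0u_0$ and $\xi=\Delta_1u_1-\Delta_0u_0$. As $\phi(1)>\phi(0)$, we have $\phi'(1)>0$, and the hypothesis reads $\mu_0\phi'(0)\ge\mu_1\phi'(1)>0$. Multiplying this by (4.5), with $t_0=0$ and $t_1=1$, gives the conclusion of (P).

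Let $\psi$ be the inverse of $\phi$ on the interval where $\phi'>0$. By Proposition 2.2 applied to $-\psi$, condition (L) says that $\psi'$ is convex. Wherever $\phi'''$ exists, $\psi'''\circ\phi=(3\phi''^2-\phi'\phi''')/\phi'^5$. The differential form of (L) is therefore

$$\phi'\phi'''\le3\phi''^2 .\tag{4.6}$$

This inequality is unchanged when the direction of the line is reversed, and it is trivial where $\phi'=0$.

To relate (4.6) to (4.2), we tilt the line. By homogeneity, for $1+\theta t>0$,

$$N\big(x+t(\eta+\theta x)\big)=(1+\theta t)\,N\Big(x+\frac t{1+\theta t}\,\eta\Big).\tag{4.7}$$

Let $N(x)=1$ and $\nabla N(x)^\top\eta=0$. Write $b=D^2N(x)[\eta]\ge0$ and $c=D^3N(x)[\eta]$. By (4.7), these derivatives exist if and only if they exist in the direction $\eta+\theta x$, and the first three derivatives in that direction are

$$\theta,\qquad b,\qquad c-3\theta b .\tag{4.8}$$

So (4.6) holds at $x$ in all the directions $\eta+\theta x$ if and only if $3b\theta^2-c\theta+3b^2\ge0$ for all real $\theta$. This happens if and only if

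$$c^2\le36\,b^3 .\tag{4.9}$$

**(iii) implies (P).** By (4.9) and homogeneity, (4.6) holds at almost every point, in every direction. Fix $\xi$. By Fubini's theorem, (4.6) holds almost everywhere on almost every line parallel to $\xi$. On such a line $\psi''$ is locally Lipschitz and $\psi'''\ge0$ almost everywhere, so (4.4) holds. By continuity, (4.4) extends to all lines that miss the origin. This proves (L), and hence (P).

### 4.3 Regularity of the gauge

It remains to deduce (iii) from (ii). We already know that $N$ is $C^1$ away from the origin and satisfies (L).

**Step 1. Each $\phi'$ is locally Lipschitz.** Where $\phi'>0$, we have $\phi'=1/(\psi'\circ\phi)$, and the positive convex function $\psi'$ is locally Lipschitz. Where $\phi'<0$, we reverse the line. If $\phi'$ vanishes at a point, which we take to be $t=0$, then $N$ has positive slope at $x$ in the direction $\xi+x$. Formula (4.7) transfers the regularity from that line to the given one.

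**Step 2. Each $\phi''$ exists and is locally Lipschitz.** Restrict $t_0<t_1$ to a compact interval and put $h=t_1-t_0$. By Step 1 and (2.3), both gaps are $O(h^2)$, uniformly. Then (4.1) gives

$$|\alpha-\beta|\le\sqrt{2\alpha\beta}\,\big(\sqrt\alpha+\sqrt\beta\big)=O(h^3).$$

Using (2.3) again,

$$2\big(\phi(t_1)-\phi(t_0)\big)-h\big(\phi'(t_0)+\phi'(t_1)\big)=\phi(t_1)\alpha-\phi(t_0)\beta=O(h^3).$$

For the function $t^3$, the left side equals $-h^3$. By Proposition 2.2, there is a constant $C$ such that $\phi'-Ct^2$ is concave and $\phi'+Ct^2$ is convex on the interval. Hence $\phi'$ has a Lipschitz derivative there.

**Step 3. The inequality along lines.** By (L), inequality (4.6) holds on every line wherever $\phi'''$ exists. Hence so does (4.9).

Apply (4.8) at the boundary point $(x+t\xi)/\phi(t)$, in the direction $\xi$. This gives $\theta=\phi'$, $b=\phi\phi''$, and $c=\phi^2\phi'''+3\phi\phi'\phi''$. For the locally Lipschitz function $R=\phi^3\phi''$, inequality (4.9) becomes

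$$|R'|\le6R^{3/2}/\phi^2\quad\text{almost everywhere.}\tag{4.10}$$

By Gronwall's inequality, $R$ is either identically zero or everywhere positive. The first case is excluded because $\phi$ is not affine. Therefore

$$\phi''>0\ \text{ everywhere},\qquad\big|(R^{-1/2})'\big|\le3/\phi^2\ \text{ almost everywhere.}\tag{4.11}$$

**Step 4. Uniform bounds.** Let $x$ range over a closed ball that does not contain the origin, and let $\|\xi\|=1$. There is $\varepsilon>0$ such that, for $0\le t\le\varepsilon$, the function $\phi$ stays between two positive constants and $\phi'$ is bounded, uniformly in $x$ and $\xi$. Hence $\int_0^\varepsilon R\,dt$ is uniformly bounded. On the other hand, (4.11) gives

$$\int_0^\varepsilon R\,dt\ge\int_0^\varepsilon\big(R(0)^{-1/2}+Ct\big)^{-2}dt$$

with a uniform constant $C$, and the right side tends to $+\infty$ with $R(0)$. So $D^2N(x)[\xi]$ is uniformly bounded on the ball. By (4.10), the third derivatives along lines are uniformly bounded too. On lines through the origin, $N$ is affine within the ball.

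It follows that the distribution $\partial_\xi^3N$ is a bounded function on the ball, for every $\xi$. By polarization, all third-order distributional derivatives of $N$ are bounded there. Thus $N$ is $C^2$ with a locally Lipschitz Hessian.

By Rademacher's theorem, the Hessian is differentiable at almost every $x$. At such a point the third derivative exists in every direction, and Step 3 gives (4.2). We have proved our main result.

**Theorem 4.1** *For a compact convex set $K\subset\mathbb R^n$ with the origin in its interior, conditions (i), (ii), and (iii) are equivalent. If they hold, then $D^2N(x)[\xi]>0$ whenever $x$ and $\xi$ are linearly independent. If they fail, then monotone curvature fails for some $H$ of rank one and for some positive definite $H$.*

## 5 Shape of the admissible regions

We call $K$ *admissible* if it satisfies the conditions of Theorem 4.1.

The contact pairs of $K^\circ$ are those of $K$ with their two entries exchanged. This exchanges $\alpha$ and $\beta$ and leaves (4.1) unchanged, so admissibility is preserved by polarity. Also, (4.1) gives $\sqrt\beta\le\sqrt\alpha\,(1+\sqrt{2\beta})$. If $K=-K$, then $\beta\le2$, and hence $\beta\le9\alpha$.

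Next we compare an admissible $K$ with an ellipsoid, following the pattern of the inner and outer estimates for self-concordant barriers [7], [8]. Let $u$ be a point of $K$ of largest Euclidean norm, so that $\nabla N(u)=u/\|u\|^2$. Write points as $\tau u+\eta$ with $\eta\perp u$. Then $|\tau|\le1$ on $K$. By Theorem 4.1, $|\eta|_u=(D^2N(u)[\eta])^{1/2}$ is a Euclidean norm on $u^\perp$.

For $|\eta|_u=1$, the function $\phi(t)=N(u+t\eta)$ satisfies $\phi\ge\phi(0)=1$, $\phi'(0)=0$, and $R(0)=1$. From (4.11),

$$\phi(t)^{-3}(1+3t)^{-2}\le\phi''(t)\le(1-3t)^{-2},\qquad0\le t\le\tfrac14 .$$

We integrate the upper bound first and then use the result in the lower bound:

$$\phi(\tfrac14)\le1+\tfrac19\big(\ln4-\tfrac34\big)<1.071,\qquad\tfrac19<\frac1{7\,(1.071)^3}\le\phi'(\tfrac14)\le1 .$$

The first estimate shows that $K$ contains the truncated cone

$$\{\tau u+\eta:\ 0\le\tau\le0.93,\ |\eta|_u\le\tau/4\}.$$

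For an outer bound, let $\tau u+\eta\in K$ with $\eta\ne0$, and put $a=\nabla N\big(u+\eta/(4|\eta|_u)\big)$. Then $a^\top\eta\ge|\eta|_u/9$ and $a^\top u=\phi(\frac14)-\frac14\phi'(\frac14)\in[0,1]$. From $a^\top(\tau u+\eta)\le1$ we get $|\eta|_u\le18$.

Now take $z=0.88\,u$ and

$$E=\big\{\tau u+\eta:\ (\tau/0.05)^2+(|\eta|_u/0.21)^2\le1\big\}.$$

On $E$ we have $|\tau|\le0.05$ and $4|\eta|_u-\tau\le(0.84^2+0.05^2)^{1/2}<0.88$. So $z+E$ lies in the truncated cone. Since $(1.88/0.05)^2+(18/0.21)^2<100^2$, the set $z+100E$ contains $K$. The next theorem collects these facts.

**Theorem 5.1** *Let $K\subset\mathbb R^n$ be admissible. Then:*

1. *$K^\circ$ is admissible;*
2. *$z+E\subseteq K\subseteq z+100E$ for some point $z$ and some ellipsoid $E$ centered at the origin;*
3. *if $K=-K$, then $|v'_+|\le9|v'_-|$ for every quadratic, convex or not.*

Polytopes are not admissible. Neither are the $\ell_p$ balls with $p\ne2$, since the second derivative of $(1+|t|^p)^{1/p}$ at zero either vanishes or does not exist.

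On the other hand, every ellipsoid with the origin in its interior is admissible, however far it is from being centered. After a linear change of variables, the gauge of its polar is $\|x\|+z^\top x$ with $\|z\|<1$. This is a Randers norm, whose Cartan torsion is known to be bounded [10]. We check (4.6) directly. Up to scaling and a shift of $t$, a restriction to a line is $\phi=w+\gamma t+\text{const}$, where $w=\sqrt{1+t^2}$ and $|\gamma|<1$. Then

$$\phi'\phi'''=-3t(t+\gamma w)\,w^{-6}\le3|t|\,(w-|t|)\,w^{-6}\le3w^{-6}=3\phi''^2 .$$

## 6 An application to discriminant analysis

Take two Gaussian populations with means $m_1,m_2$ and known positive definite covariances $\Sigma_1,\Sigma_2$. In [1], their separation is measured by growing ellipsoids of equal probability until they touch. If $\mathbb B$ is the Euclidean unit ball, the ellipsoids $m_i+\Delta\Sigma_i^{1/2}\mathbb B$ meet exactly when $m_1-m_2\in\Delta K$, where

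$$K=\Sigma_1^{1/2}\mathbb B+\Sigma_2^{1/2}\mathbb B .\tag{6.1}$$

The separation in [1] is thus $N(m_1-m_2)^2$. The body (6.1) is not an ellipsoid unless the covariances are proportional.

Suppose that $m_1-m_2$ is estimated by a Gaussian vector $d$ with that mean and a known positive definite covariance $S$. The likelihood-ratio statistic for the hypothesis $N(m_1-m_2)\le\Delta$ is

$$T(\Delta)=\min\{(d-s)^\top S^{-1}(d-s):\ s\in\Delta K\}.$$

Up to a factor and an additive constant, this is a marginal function of the form (1.1). We examine when it has monotone curvature. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma_1^{-1}\Sigma_2$.

By polarity, it suffices to test (4.9) for the smooth gauge $N_*=N_1+N_2$, where $N_i(x)=(x^\top\Sigma_ix)^{1/2}$. Let $N_*(x)=1$, put $w_i=N_i(x)$, and let $\eta\ne0$ be tangent at $x$. We can write

$$N_i(x+t\eta)=w_i\sqrt{(1+\ell_it)^2+h_i^2t^2},\qquad h_i>0 .$$

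The first three derivatives at zero are $w_i\ell_i$, $w_ih_i^2$, and $-3w_i\ell_ih_i^2$. Put $\ell=\ell_2-\ell_1$. Since $w_1+w_2=1$, tangency gives $\ell_1=-w_2\ell$ and $\ell_2=w_1\ell$. So (4.9) becomes

$$\big(w_1w_2\,\ell\,(h_2^2-h_1^2)\big)^2\le4\big(w_1h_1^2+w_2h_2^2\big)^3 .\tag{6.2}$$

By symmetry we may assume $h_1\le h_2$. The left side of (6.2) is at most $w_1w_2^2\ell^2h_2^4$. By the inequality of arithmetic and geometric means, the right side is at least $27w_1h_1^2(w_2h_2^2)^2$. Hence (6.2) holds if $\ell^2\le27h_1^2$.

In the basis $x$, $(\eta-\ell_1x)/h_1$, the quadratic forms $N_1^2/w_1^2$ and $N_2^2/w_2^2$ have the matrices $I$ and

$$G=\begin{pmatrix}1&\ell/h_1\\ \ell/h_1&(\ell^2+h_2^2)/h_1^2\end{pmatrix}.$$

The eigenvalues of $G$ satisfy $\gamma_1\le1\le\gamma_2\le\kappa\gamma_1$. Computing $\det(G-I)$, we find

$$\frac{\ell^2}{h_1^2}=(\gamma_2-1)(1-\gamma_1)\le(\kappa\gamma_1-1)(1-\gamma_1)\le\frac{(\kappa-1)^2}{4\kappa}.$$

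This is less than 27 when $\kappa\le100$.

In the other direction, take $w_2=1/20$, $h_1=1$, $h_2=6$, and $\ell=11/2$. These values are realized in $\mathbb R^2$ by $\Sigma_1=w_1^2I$, $\Sigma_2=w_2^2G$, and $x=(1,0)^\top$. The left side of (6.2) exceeds $83.6$, while the right side equals $83.1875$. Here $G$ has trace $67.25$ and determinant $36$, so $\kappa<124$. We have obtained the following result.

**Theorem 6.1** *If $\kappa\le100$, then the body (6.1) is admissible in every dimension, and $T'$ is concave for all $d$ and $S$. The bound 100 cannot be replaced by 124.*

Inverting the test requires solving $T(\Delta)=T_0$ for a level $T_0>0$. Suppose that $\kappa\le100$ and $T(\Delta_0)>T_0$. By convexity, the Newton step from $\Delta_0$ gives a lower bound for the root. By Theorem 6.1,

$$T(\Delta_0+h)\le T(\Delta_0)+T'(\Delta_0)h+\tfrac12T''_+(\Delta_0)h^2,\qquad h\ge0 .$$

So whenever this quadratic model reaches $T_0$ at some $h>0$, the point $\Delta_0+h$ is an upper bound for the root.

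## 7 Final remarks

Theorem 4.1 has a penalized form. Let $H$ be positive definite, and let $s_\mu$ minimize $q(s)+\mu N(s)$ for $\mu>0$. By (2.1), the decreasing functions $\mu\mapsto N(s_\mu)$ and $\Delta\mapsto-v'(\Delta)$ are inverse to each other while they are positive. Each remains zero once it reaches zero. Hence one is convex if and only if the other is. The size $N(s_\mu)$ of a penalized least-squares estimate is therefore a convex function of $\mu$, for all data and all designs of full column rank, exactly when $K$ is admissible.

Two questions remain open. The constant in Theorem 5.1(2) was not optimized, and we do not know its best value. Also, monotone curvature implies that $v$ is first convex and then concave, with either part possibly empty. We have not determined which regions keep this weaker property for all indefinite quadratics.
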